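# Short Proofs for the Group Parking Permit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the group parking permit problem, an integer demand arrives each day and must be served by permits of $K$ types. Each type is sold in a single version, which serves one unit of demand per day, and in a group version, which has unlimited capacity and costs $M$ times as much. De Lima, San Felice and Lee gave an 8-approximation algorithm and a deterministic $16K$-competitive online algorithm for this problem, with factors $2$ and $4K$ in the interval model.

We give short proofs of these guarantees, using different algorithms. We obtain a 2-approximation and a deterministic $2K$-competitive online algorithm. Both run in polynomial time, and both bounds hold for arbitrary instances as well as in the interval model. The offline algorithm applies a known threshold rounding to the natural linear program. The online algorithm is driven by one counter, and its analysis is an induction on one inequality. We also give a short proof that the original offline algorithm is a 2-approximation in the interval model.

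*Keywords:* parking permit, leasing optimization, approximation algorithms, online algorithms

## 1. Introduction

Suppose that a studio rents software by the day, the month or the year. For each duration it can pay for individual seats, or pay a fixed multiple of the seat price for a licence that admits everyone. The number of seats needed changes daily, and licences expire whether or not they are used. The studio faces the following problem, introduced by de Lima, San Felice and Lee [3].

**Problem 1 (Group Parking Permit [3] (GPP)).** The input consists of $K$ permit types, with positive integer lengths $\delta_1,\dots,\delta_K$ and positive costs $\gamma_1,\dots,\gamma_K$, a number $M\ge1$, and demands $r_0,\dots,r_{T-1}\in\mathbb Z_+$. A permit $(k,s)$, with $s\in\mathbb Z_+$, *covers* the days in $[s,s+\delta_k)$. It costs $\gamma_k$ as a **single permit** and $M\gamma_k$ as a **group permit**, and several copies may be bought. Day $t$ is *served* if it is covered by at least $r_t$ single permits or by a group permit. The goal is to serve every day at minimum total cost, which we denote by $\mathrm{opt}$.

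In the online version, $T$ is unknown, day $t$ must be served before $r_{t+1}$ is revealed, and purchases are final. With demands in $\{0,1\}$, GPP is Meyerson's parking permit problem (PP) [7].

The main result of [3] has an offline and an online part (Theorems 21 and 28 there). Under the Interval Model, which we recall in Section 2, GPP has a 2-approximation and a deterministic $4K$-competitive algorithm. A reduction turns these factors into $8$ and $16K$ for arbitrary instances. The proofs compare solutions through a "Hanoi tower" ordering of their permits and an auxiliary algorithm. The online proof also redistributes cost shares every day.

**Related Work.** Koufogiannakis and Young [6] gave a greedy online algorithm for covering problems, which spends at the same rate on every variable of a violated constraint. As noted in [3], it is $2K$-competitive for GPP under the Interval Model, and hence $8K$-competitive in general. This is the simplest earlier route to the online result that we know. It needs the reduction because, with unrestricted starting days, the number of variables in a constraint is not bounded in terms of $K$. Coester and Turoczy [2] avoided the reduction for PP, using a primal-dual algorithm that buys permits starting on the current day. They proved that the deterministic competitive ratio of PP is exactly $K$.

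Offline, GPP is a problem of covering demands by capacitated intervals. If single permits are bundled in powers of two, the local-ratio 4-approximation of Bar-Noy *et al.* [1] applies. A recent preprint [9] gives a 2-approximation when at most two capacities occur at each point. GPP takes that form if every copy of a single permit is listed separately, which is a pseudo-polynomial encoding.

**Our Contribution.** We prove both guarantees directly, with and without the Interval Model, and use no result of [3].

- Theorem 5 gives a 2-approximation. We assign each day to single or to group permits according to a fractional solution, and solve the two resulting problems exactly. This rounding is the one that Gaur, Ibaraki and Krishnamurti [4] used for rectangle stabbing. Our observation is that it applies to the linear program already written in [3].
- Theorem 7 gives a deterministic $2K$-competitive algorithm. Equal spending comes from [6], and buying permits that start on the current day is as in [2]. Our change is to save money for each *kind* of permit rather than for each permit, and never to discard savings. All savings are then described by one counter, which we compare directly with what the optimum has spent so far. No reduction, duality or potential function is needed.

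The theorems of [3] also name particular algorithms. We reprove the bound for their offline algorithm in Theorem 10. We do not reanalyze their online algorithm, since ours replaces it with a better ratio.

**Organization of the Paper.** Section 2 fixes notation and recalls one textbook fact. Section 3 contains the two main proofs. Section 4, which those proofs do not need, treats the original offline algorithm. Section 5 compares the bounds and lists open questions.

## 2. The Interval Model

The following restrictions are standard [3, 7].

**Hypothesis 2 (Simple Interval Model (SIM)).** A permit of type $k$ is allowed only if its starting day is a multiple of $\delta_k$.

**Hypothesis 3 (Interval Model (IM)).** SIM holds, and $\delta_k$ divides $\delta_{k+1}$ for every $k<K$.

In Section 3, either all starting days are allowed or SIM is imposed, on the algorithm and on the optimum alike. The lengths are arbitrary, so IM is a special case. For running times, we take the costs and $M$ to be rational.

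Let $\mathcal P$ be the set of allowed permits that start before day $T$, so $|\mathcal P|\le KT$. For $p=(k,s)$, write $\gamma_p:=\gamma_k$. For $z\in\mathbb R_+^{\mathcal P}$, let
$$z(t):=\sum_{p\text{ covers }t}z_p,\qquad \mathrm{cost}(z):=\sum_{p}\gamma_pz_p .$$
We say that $z$ is a *cover* of $d\in\mathbb Z_+^T$ if $z(t)\ge d_t$ for every $t$. Covers may be fractional. A solution of GPP is a pair $(x,y)$ of integral vectors, counting single and group permits, and it costs $\mathrm{cost}(x)+M\,\mathrm{cost}(y)$.

**Fact 4.** *Every $d\in\mathbb Z_+^T$ has an integral cover whose cost is minimum among all covers of $d$, and one can be found in polynomial time.*

*Proof.* In the day–permit incidence matrix, the ones in each column are consecutive. Such a matrix is totally unimodular, so the polyhedron of covers has integral vertices [8, Chapter 19]. Linear programming finds an optimal vertex. □

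## 3. The Group Parking Permit Problem

### 3.1. Offline Group Parking Permit

Every solution of GPP is feasible for the linear program
$$
\begin{aligned}
\text{minimize}\quad&\mathrm{cost}(x)+M\,\mathrm{cost}(y)\\
\text{subject to}\quad&x(t)+r_t\,y(t)\ge r_t\qquad(0\le t<T),\\
&x,y\in\mathbb R_+^{\mathcal P}.
\end{aligned}\tag{1}
$$

**Algorithm AlgSplit.**

*Step 1.* Compute an optimum solution $(x,y)$ of (1).

*Step 2.* For each day $t$, set $(a_t,b_t):=(r_t,0)$ if $2x(t)\ge r_t$, and $(a_t,b_t):=(0,1)$ otherwise.

*Step 3.* Using Fact 4, buy a minimum-cost cover of $a$ as single permits and a minimum-cost cover of $b$ as group permits.

**Theorem 5.** *AlgSplit is a polynomial-time 2-approximation for GPP, both with unrestricted starting days and under SIM.*

*Proof.* Every day has $a_t=r_t$ or $b_t=1$, so it is served. By Step 2, $2x$ is a cover of $a$. If $b_t=1$, then $0\le x(t)<r_t/2$, and the constraint for day $t$ gives $y(t)>1/2$. Thus $2y$ is a cover of $b$. By Fact 4, the algorithm pays at most $\mathrm{cost}(2x)+M\,\mathrm{cost}(2y)\le2\,\mathrm{opt}$. □

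### 3.2. Online Group Parking Permit

There are $2K$ **kinds** of permits, a single and a group kind for each type. Let $c_j$ be the price of kind $j$. To *buy kind $j$ on day $t$* means to buy the permit of that kind with the latest allowed start not after $t$. This start is $t$ itself when starting days are unrestricted.

**Algorithm AlgCounter.** Keep a counter $W$, initially $0$ and never reset. On each day, raise $W$ continuously for as long as that day is not served. Whenever $W$ reaches a new positive multiple of $c_j$, buy one permit of kind $j$.

Let $W_t$ be the value of the counter at the end of day $t$. Fix an optimum solution, and let $P_t$ be the total price of its permits that start on or before day $t$. Set $W_{-1}=P_{-1}=0$.

**Lemma 6.** *For every day $t$, we have $W_t\le P_t$.*

*Proof.* We use induction on $t$. The counter begins day $t$ at $W_{t-1}\le P_{t-1}\le P_t$, so it suffices to show that the day is served if the counter reaches $P_t$.

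Fix a kind $j$, and let $u\ge-1$ be the day before the earliest start of an allowed permit of kind $j$ that covers $t$. Suppose that the optimum has $m$ permits of kind $j$ covering $t$. They all start in $(u,t]$, so the induction hypothesis for $u<t$ gives
$$P_t\ \ge\ P_u+mc_j\ \ge\ W_u+mc_j .$$
In rising from $W_u$ to $P_t$, the counter therefore reaches at least $m$ new multiples of $c_j$. The corresponding permits are bought on days in $(u,t]$, so they all cover $t$.

Hence, at $W=P_t$, the algorithm has at least as many permits of every kind covering $t$ as the optimum has, and day $t$ is served. □

**Theorem 7.** *AlgCounter is a deterministic polynomial-time $2K$-competitive algorithm for GPP, both with unrestricted starting days and under SIM.*

*Proof.* The algorithm buys $\lfloor W_{T-1}/c_j\rfloor$ permits of kind $j$. By Lemma 6, it spends at most $W_{T-1}\le P_{T-1}=\mathrm{opt}$ on each of the $2K$ kinds.

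For the running time, suppose that day $t$ is not yet served. The counter stops at a multiple of some $c_j$, and $r_t$ further permits of any one kind would serve the day. For each $j$, use binary search among the next $r_t$ multiples of $c_j$ to find the first counter value at which the day is served. Move $W$ to the least of these $2K$ values, and record the purchases with multiplicities. □

The proof uses the serving rule only through the fact that extra permits never hurt. It therefore applies to the 2D parking permit problem of Hu *et al.* [5]. There each type $k$ is one kind, with a positive integer capacity, and a day is served when the permits covering it have total capacity at least $r_t$.

**Corollary 8.** *AlgCounter is a deterministic polynomial-time $K$-competitive algorithm for the 2D parking permit problem, both with unrestricted starting days and under SIM.*

With unrestricted starting days, this matches the lower bound of $K$ for the special case PP [2].

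## 4. The Original Approximation Algorithm

We now reprove the factor 2 for Algorithm 1 of [3]. As in that paper, we choose an optimum with maximal group permits and trade each of them for $M$ single permits. Two uses of Fact 4 take the place of the auxiliary algorithm and the Hanoi tower ordering.

Assume IM. Write $p\preceq q$ if the type of $p$ is at most that of $q$ and the interval of $p$ lies within that of $q$. This order makes $\mathcal P$ a forest, in which the permits covering any one day form a chain.

The algorithm of [3] starts with a minimum-cost integral cover $x$ of $r$, bought as single permits. It then visits the permits $q$ in increasing order of type. If the permits currently held at or below $q$ cost at least $M\gamma_q$, it replaces them by the group permit $q$. Feasibility is preserved, and the cost left at or below $q$ after the visit is
$$f(q)=\min\Big\{M\gamma_q,\ \gamma_qx_q+\sum_{p\text{ child of }q}f(p)\Big\}.\tag{2}$$

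Given a solution, call a permit *shaded* if it lies at or below one of the solution's group permits. Choose an optimum solution $(x^*,y^*)$ that shades as many permits as possible. Let $z$ be the restriction of $x$ to unshaded permits. In (2), take the first option at the topmost group permits of $y^*$ and the second at every unshaded permit. This shows that the algorithm pays at most
$$M\,\mathrm{cost}(y^*)+\mathrm{cost}(z).\tag{3}$$

For a vector $w$, write $w[v]:=\sum_{p\succeq v}w_p$.

**Lemma 9.** *If $v$ is unshaded and $x_v\ge1$, then $x[v]<x^*[v]+M$.*

*Proof.* Suppose not. Let $x',y'$ be the restrictions of $x^*,y^*$ to permits strictly below $v$. Remove one copy of $v$ from $x$, and add $x'/M+y'$. We claim that the result is still a cover of $r$.

By integrality, only a day $t$ covered by $v$ with $x(t)=r_t$ needs checking. If $y^*(t)\ge1$, then $y'(t)\ge1$, because $v$ is unshaded. Otherwise $x^*(t)\ge r_t=x(t)\ge x[v]\ge x^*[v]+M$, so $x'(t)=x^*(t)-x^*[v]\ge M$. In both cases the lost unit is restored.

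By Fact 4, $x$ is optimal even among fractional covers, so $M\gamma_v\le\mathrm{cost}(x')+M\,\mathrm{cost}(y')$. Replacing $x'$ and $y'$ by the group permit $v$ thus gives an optimum solution that shades more permits, a contradiction. □

**Theorem 10 (first proved in [3]).** *Under IM, Algorithm 1 of [3] is a 2-approximation for GPP.*

*Proof.* We show that $(x-z)+x^*+My^*$ is a cover of $r$. A day with $y^*(t)=0$ has $x^*(t)\ge r_t$, and a day with $z(t)=0$ has $x(t)-z(t)\ge r_t$. For any other day $t$, let $v$ be the lowest permit covering $t$ with $z_v\ge1$. By Lemma 9,
$$z(t)\le x[v]<x^*[v]+M\le x^*(t)+My^*(t),$$
so the vector covers $t$ at least $x(t)\ge r_t$ times.

The optimality of $x$ now gives $\mathrm{cost}(z)\le\mathrm{cost}(x^*)+M\,\mathrm{cost}(y^*)=\mathrm{opt}$. Hence (3) is at most $2\,\mathrm{opt}$. □

## 5. Discussion

The two main proofs use different properties of the problem. Offline, single permits alone and group permits alone each give an integral linear program, and choosing between them costs a factor of 2. Online, we can afford to follow the optimum in every kind of permit at once, at a cost of one $\mathrm{opt}$ per kind.

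**Summary of Results.** Table 1 compares the polynomial-time guarantees for GPP.

| | offline, general | offline, IM | online, general | online, IM |
|---|---|---|---|---|
| de Lima *et al.* [3] | $8$ | $2$ | $16K$ | $4K$ |
| via [6], as stated in [3] | | | $8K$ | $2K$ |
| via [1] | $4$ | $4$ | | |
| Theorems 5 and 7 | $2$ | $2$ | $2K$ | $2K$ |

*Table 1: Approximation factors and deterministic competitive ratios for GPP.*

**Summary of Open Questions.**

1. The proof of Theorem 5 bounds the integrality gap of (1) by 2, and [3] gives an instance under IM with gap greater than 1. What is the exact gap?
2. By [2] and Theorem 7, the deterministic competitive ratio of GPP lies between $K$ and $2K$. What is its exact value?
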